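# Optimal Rates of Convergence to a Prescribed Solution of the Monotone Nonlinear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dan, Yamashita and Fukushima showed that, under local error bounds, a monotone nonlinear complementarity problem can be solved at a quadratic or superlinear rate although its solutions are nonunique and degenerate. Their algorithm does not control which solution it finds. We determine the best possible rates when the solution is prescribed, for Lipschitzian mappings with locally Lipschitzian Jacobians under the same error bounds. For the least-norm solution, the optimal Q-order of deterministic methods that evaluate the mapping and its Jacobian only at their iterates is $(1+\sqrt5)/2$. For the limit of the exact proximal point algorithm with parameters $c_k\to0$, no method can guarantee an R-order above one, even if it is randomized and reports points at which it has not evaluated. When $c_k=\alpha^k$ with $0<\alpha<1$, the optimal asymptotic error for this limit after $T$ evaluations is $\alpha^{\Theta(T^2)}$. The lower bounds hold in two variables.

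## 1 Introduction

Given a continuously differentiable monotone mapping $F:\Re^n\to\Re^n$, we consider the nonlinear complementarity problem

$$\mathrm{NCP}(F):\quad x\ge0,\quad F(x)\ge0,\quad x^TF(x)=0.$$

Its solution set $X^*$ is closed and convex, and is the zero set of $H_F(x):=\min\{x,F(x)\}$. With $\bar x\in X^*$ we associate the differentiable system

$$G_{\bar x}(x):=\begin{pmatrix}x_I\\ F_{I'}(x)\end{pmatrix}=0,\qquad I=\{i\mid \bar x_i=0\},\quad I'=\{i\mid F_i(\bar x)=0\}.\tag{1.1}$$

Zeros of $G_{\bar x}$ near $\bar x$ belong to $X^*$. The solution $\bar x$ is degenerate if $I\cap I'\neq\emptyset$.

Yamashita and Fukushima [17] obtained superlinear convergence without uniqueness by means of the proximal point algorithm (PPA). Dan, Yamashita and Fukushima [3] then dealt with degeneracy. They run the PPA with parameters $c_k=\alpha^k$, estimate the system (1.1) belonging to its limit, and switch to a Levenberg-Marquardt method for that system. Under error bounds for $H_F$ and (1.1), either the distance to the solution set decreases quadratically or the residual of the estimated system decreases superlinearly. Other fast methods for nonisolated solutions are studied in [5, 8, 18, 19], and recently in [10] under Hölderian error bounds.

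These results leave the limit unspecified. Two slower methods, on the other hand, select a definite solution. The regularization method converges to the least-norm solution $x^\dagger$ [7]. The exact PPA converges to a solution $x^*$ determined by its initial point and parameters. It is natural to ask whether the switching technique of [3] can be improved so as to keep the limit while attaining a quadratic rate.

In this paper, we answer this question by lower bounds and matching algorithms, under Assumptions 2.1 and 2.2 below.

* **The least-norm solution.** Consider a deterministic method that evaluates $F$ and its Jacobian $F'$ only at its iterates $x^k$. If it always converges Q-linearly to $x^\dagger$, then on some problem
$$\mathrm{dist}(x^k,X^*)\ge\exp(-K\varphi^k),\qquad \varphi:=(1+\sqrt5)/2,$$
with a constant $K$. Thus even the distance to the solution set ceases to converge quadratically. A globally convergent method of this kind attains Q-order $\varphi$, without uniqueness or nondegeneracy.

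* **The limit of the PPA.** For any parameters $c_k\to0$, no method can guarantee an R-order above one for $x^*$, even if it is randomized and its reported points differ from its evaluation points. For $c_k=\alpha^k$, the best asymptotic error after $T$ evaluations is $\alpha^{\Theta(T^2)}$. Up to the constant in the exponent, this is the error bound for $T$ steps of the PPA itself.

The restriction to the iterates in the first result matters; see the remarks in Subsection 3.3.

Bounds on the order of iterations for an isolated root are classical [2], and our lower bounds use the idea of perturbing a problem away from the points already examined [2, 11]. The recent oracle bounds for monotone problems in [9, 20] concern the residual in the absence of an error bound. To our knowledge, optimal rates for the two selections above have not been determined before. Our algorithm for $x^\dagger$ combines the minimal-norm Gauss-Newton step [4, 13] and rank truncation [19] with identification by thresholds [6] and the switching structure of [3].

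Section 2 collects the assumptions and basic facts and introduces the hard problems. Sections 3 and 4 treat $x^\dagger$ and $x^*$, respectively. Section 5 lists some open questions.

## 2 Preliminaries

Norms are Euclidean or spectral. The letters $K$ and $\kappa$ denote positive constants that may change from line to line. The linearization of $F$ at $y$ is $F_y(x):=F(y)+F'(y)(x-y)$; it is again monotone.

An *evaluation* at $x$ returns $F(x)$ and $F'(x)$. A *deterministic method* has a fixed first point $x^0$ and chooses $x^{k+1}$ as an arbitrary function of the evaluations at $x^0,\dots,x^k$. We call these points its *iterates*. Positive errors $t_k\to0$ converge *Q-linearly* if $\limsup t_{k+1}/t_k<1$, and with *Q-order* $q$ if $t_{k+1}=O(t_k^q)$.

### 2.1 Assumptions and regularized problems

The following are Assumptions 3.1 and 3.2 of [3], together with the hypotheses of Theorem 2.2 there.

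**Assumption 2.1** *$F$ is monotone and Lipschitzian, $F'$ is locally Lipschitzian, $X^*\ne\emptyset$, and $\mathrm{dist}(x,X^*)\le K\|H_F(x)\|$ whenever $\|H_F(x)\|$ is sufficiently small.*

**Assumption 2.2 (at $\bar x\in X^*$)** *$\mathrm{dist}(x,G_{\bar x}^{-1}(0))\le K\|G_{\bar x}(x)\|$ for all $x$ near $\bar x$.*

A monotone affine mapping with $X^*\neq\emptyset$ satisfies Assumption 2.1 [14]. We suppose that Assumption 2.1 holds in this subsection and the next.

For $c>0$, let $F^{c,y}(x):=F(x)+c(x-y)$, and let $p_c(y)$ be the unique solution of $\mathrm{NCP}(F^{c,y})$. The mapping $p_c$ is firmly nonexpansive and its fixed points form $X^*$ [15]. Hence

$$\|p_c(y)-y\|\le\mathrm{dist}(y,X^*),\qquad \|H_F(p_c(y))\|\le c\,\mathrm{dist}(y,X^*).\tag{2.1}$$

For $c\le1$, the error bound of [12] gives

$$\|x-p_c(y)\|\le Kc^{-1}\|H_{F^{c,y}}(x)\|\qquad\forall x,y\in\Re^n.\tag{2.2}$$

If $z$ and $\tilde z$ solve $\mathrm{NCP}(E)$ and $\mathrm{NCP}(\tilde E)$, then $(E(z)-\tilde E(\tilde z))^T(z-\tilde z)\le0$. When $E$ is strongly monotone with modulus $c$, it follows that

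$$\|z-\tilde z\|\le c^{-1}\|E(\tilde z)-\tilde E(\tilde z)\|.\tag{2.3}$$

We also have

$$\|p_c(0)\|\le\|x^\dagger\|,\qquad \|p_c(0)-x^\dagger\|=O(\sqrt c)\quad(c\to0).\tag{2.4}$$

Indeed, (2.1) gives the first inequality and a solution $\bar x$ within $O(c)$ of $p_c(0)$. Then $\|\bar x-x^\dagger\|^2\le\|\bar x\|^2-\|x^\dagger\|^2=O(c)$.

The next lemma provides a solver for the regularized problems.

**Lemma 2.1** *Let $c\in(0,1]$ and let $y$ range over a bounded set. With two evaluations per iteration, one can generate $z^0=y,z^1,\dots$ whose residuals $r_i:=\|H_{F^{c,y}}(z^i)\|$ are nonincreasing and tend to zero, uniformly in $y$ for fixed $c$. Moreover, $r_{i+1}\le Kc^{-3}r_i^2$ whenever $r_i\le c$, where $K\geq1$ is independent of $c$ and $y$.*

**Proof:** Put $a^0=y$ and $a^{i+1}=\max\{0,a^i-F^{c,y}(a^i)/(i+1)\}$. Let $\tilde z^i$ solve the complementarity problem for $F_{z^i}(x)+c(x-y)$. Take as $z^{i+1}$ a point of least residual among $z^i$, $a^{i+1}$ and $\tilde z^i$. With $p=p_c(y)$, we have

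$$\|a^{i+1}-p\|^2\le\Big(1-\frac{2c}{i+1}+\frac{K}{(i+1)^2}\Big)\|a^i-p\|^2,$$

which proves the first claim. If $r_i\le c$, then $p$ and $z^i$ lie in a fixed bounded set by (2.1) and (2.2). Now (2.3) and (2.2) give $\|\tilde z^i-p\|\le Kc^{-1}\|z^i-p\|^2\le Kc^{-3}r_i^2$. The second claim follows because $H_{F^{c,y}}$ is Lipschitzian. □

### 2.2 Flatness of the solution set

Part (i) below rests on a known property of maximal monotone operators; compare [1].

**Lemma 2.2** (i) *If $y\in X^*$, then $F=F_y$ on $X^*$. In particular, every point of $X^*$ solves $\mathrm{NCP}(F_y)$.*

(ii) *$x^\dagger$ is the least-norm solution of $\mathrm{NCP}(F_{x^\dagger})$.*

(iii) *Let Assumption 2.2 hold at $x^\dagger$, and put $V:=\ker G_{x^\dagger}'(x^\dagger)$. Then $G_{x^\dagger}^{-1}(0)$ coincides with $x^\dagger+V$ near $x^\dagger$, and $x^\dagger\perp V$.*

**Proof:** (i) For $x,y\in X^*$, complementarity and monotonicity give $(F(x)-F(y))^T(x-y)=0$. Let $z=(1-s)x+sy$ and $w=(1-s)F(x)+sF(y)$ with $s\in[0,1]$. For every $a$,

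$$(F(a)-w)^T(a-z)=(1-s)(F(a)-F(x))^T(a-x)+s(F(a)-F(y))^T(a-y)\ge0.$$

Letting $a\to z$ from every direction shows that $F(z)=w$. So $F$ is affine on $[x,y]$, and $F(x)=F_y(x)$.

(ii) Let $x$ solve $\mathrm{NCP}(F_{x^\dagger})$. By convexity, so does $x_s=x^\dagger+s(x-x^\dagger)$ for $s\in[0,1]$. Hence $\|H_F(x_s)\|=O(s^2)$, and the error bound gives $\|x_s\|\ge\|x^\dagger\|-O(s^2)$. Since $\|x_s\|\le(1-s)\|x^\dagger\|+s\|x\|$, we get $\|x\|\ge\|x^\dagger\|$.

(iii) Let $Z$ be the set of zeros of $G_{x^\dagger}$ in a small ball around $x^\dagger$. Then $Z\subseteq X^*$, and (i) shows that $Z$ is a convex subset of $x^\dagger+V$. For $d\in V$, Assumption 2.2 gives $\mathrm{dist}(x^\dagger+sd,Z)=O(s^2)$. Thus $Z$ has no supporting hyperplane at $x^\dagger$ within $x^\dagger+V$, and so it contains a neighborhood of $x^\dagger$ in that space. Minimality of $\|x^\dagger\|$ then gives $x^\dagger\perp V$. □

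### 2.3 A family of problems in two variables

For $n=2$, we use the coordinates

$$u=(x_1-x_2)/\sqrt2,\qquad v=(x_1+x_2)/\sqrt2-1,$$

and write the values of $F$ in the corresponding orthonormal basis. The point $x=0$ is $(u,v)=(0,-1)$, and $\Re^2_+=\{v+1\ge|u|\}$.

Put $\eta=10^{-3}$ and fix four $C^\infty$ functions on $\Re$, with bounded first and second derivatives, as follows:

* $\theta(u)=u$ for $|u|\le3$, $|\theta|\le4$, and $0\le\theta'\le1$.
* $\zeta=0$ on $[-2,2]$, $\zeta'\ge0$, and $\zeta'(u)=1$ for $|u|\ge3$.
* $\omega(s)=s^2$ for $|s|\le1$, $\omega(s)\ge1$ otherwise, and $|\omega'(s)|\le4\min\{|s|,1\}$. Moreover, $\omega$ is bounded.
* $0\le\chi\le1$, $\chi=1$ on $[-1,1]$, and $\chi=0$ outside $(-2,2)$.

**Definition 2.1** *Let $g\in C^2(\Re^2)$, $m\in C^2(\Re)$ and $\ell(u)=a+bu$. The triple $(g,m,\ell)$ is admissible if*

$$|a|,\ |b|,\ \|\nabla g-(0,1)\|,\ \|\nabla^2g\|,\ |m'|,\ |m''|\ \le\ \eta\quad\text{everywhere},\tag{2.5}$$

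$$g(u,\ell(u))=0\ \text{ for }|u|\le3,\qquad m(0)=0,\qquad m'(0)=-b.\tag{2.6}$$

*The family $\mathcal F$ consists of the mappings given by admissible triples through*

$$F(u,v)=\Big(\tfrac1{100}\theta(u)\omega(g)+m(g)+\zeta(u),\ \ g\Big),\qquad g=g(u,v).$$

**Lemma 2.3** *Every $F\in\mathcal F$ satisfies Assumption 2.1, and satisfies Assumption 2.2 at every solution. Its solution set is the segment $S=\{v=\ell(u)\}\cap\Re^2_+$. The Lipschitz constants of $F$ and $F'$ and the error bound for $H_F$ are global and uniform over $\mathcal F$.*

**Proof:** The Lipschitz bounds follow from (2.5). Put $\mu=g_u/g_v$ and $\tilde\mu=\theta(u)\omega'(g)/100+m'(g)$. For $d=(d_1,d_2)$,

$$\begin{aligned}d^TF'd&=\Big(\frac{\theta'\omega}{100}+\zeta'\Big)d_1^2+g_v(d_2+\mu d_1)(d_2+\tilde\mu d_1)\\&\ge\Big(\frac{\theta'\omega}{100}+\zeta'-\frac{(\mu-\tilde\mu)^2}{2}\Big)d_1^2.\end{aligned}$$

For $|u|\ge3$ this is nonnegative, since $|\mu-\tilde\mu|<1$. Let $|u|\le3$. By (2.6), $\mu-m'(g)$ vanishes at $v=\ell(u)$. It is bounded by $3\eta$, its $v$-derivative is bounded by $4\eta$, and $|v-\ell(u)|\le2|g|$. Therefore

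$$|\mu-\tilde\mu|\le(0.12+8\eta)\min\{|g|,1\},$$

and $(\mu-\tilde\mu)^2/2\le\omega(g)/100$. Thus $F$ is monotone.

We have $|u|\le2$ and $F=0$ on $S$. For $x=(u,v)\in\Re^2_+$, choose $\bar x=(\bar u,\bar v)\in S$ on a ray from the origin containing $x$. Then

$$|u-\bar u|\le|v-\bar v|,\qquad |g(x)-(v-\bar v)|\le2\eta|v-\bar v|,\qquad \zeta(u)(u-\bar u)\ge0.$$

Since $|\theta\omega(g)/100+m(g)|\le0.17|g|$, we obtain

$$F(x)^T(x-\bar x)\ge\tfrac12(v-\bar v)^2\ge\tfrac14\|x-\bar x\|^2.$$

For arbitrary $y$, the vectors $x=y-H_F(y)$ and $w=F(y)-H_F(y)$ are nonnegative and orthogonal. Hence

$$\tfrac14\|x-\bar x\|^2\le(F(x)-w)^T(x-\bar x)\le K\|H_F(y)\|\,\|x-\bar x\|.$$

This gives $\mathrm{dist}(y,S)\le K\|H_F(y)\|$ and $X^*=S$.

At a relative interior point of $S$, the system (1.1) is $F=0$, and locally $\|F\|\ge|g|\ge|v-\ell(u)|/2$. At an endpoint, (1.1) contains in addition one equation $x_i=0$, and its Jacobian is injective. Assumption 2.2 holds in both cases. □

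## 3 Convergence to the least-norm solution

An evaluation at distance $e$ from $X^*$ reveals the local position of $X^*$ up to $O(e^2)$, but its direction only up to $O(e)$. The point $x^\dagger$ depends on the direction, and a step of length $t$ along the estimated direction misses $X^*$ by about $et$. This suggests the recursion $t_{k+1}\approx e_k$, $e_{k+1}\approx e_kt_k$, whose order is $\varphi$. We first show that the use of earlier evaluations cannot improve this order.

### 3.1 Lower bound

**Theorem 3.1** *For every deterministic method there is $F\in\mathcal F$ for which no iterate is a solution and the following holds. If $\{x^k\}$ converges Q-linearly to $x^\dagger$, then there is $K$ such that*

$$\mathrm{dist}(x^k,X^*)\ge\exp(-K\varphi^k)\qquad\forall k.\tag{3.1}$$

*In particular, $\{x^k\}$ does not converge to $x^\dagger$ with any Q-order $q>\varphi$.*

**Proof:** We construct admissible triples $(g_k,m_k,\ell_k)$ and take their limit. Start with $g_0=v-a_0$, $m_0=0$ and $\ell_0=a_0$, where $a_0\in\{0,\eta/2\}$ is chosen so that $g_0(x^0)\ne0$. Let $\epsilon_k=2^{-k}\epsilon_0$, where $\epsilon_0$ is a sufficiently small absolute constant.

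*The perturbation.* Suppose that the $k$th triple has produced $x^0,\dots,x^k$ and that

$$e_j:=\min\{1,|g_k(x^j)|\}>0,\qquad j\le k.$$

Its evaluations at these points determine $x^{k+1}$. Let $\theta_j$ be the value of $\theta(u)$ at $x^j$, and define

$$\tau_k:=\epsilon_k\min_{j\le k}\frac{e_j^2}{e_j+e_k+|\theta_j-\theta_k|},\qquad \Delta_k(s):=\tau_k(s-\theta_k\pm e_k).\tag{3.2}$$

The sign is chosen so that $|\Delta_k(\theta_{k+1})|=\tau_k(e_k+|\theta_{k+1}-\theta_k|)$. Note that $\tau_k\le\epsilon_ke_j$ for $j\le k$. Put $\bar e_k=\min_{j\le k}e_j$ and

$$\Phi_k(x):=\prod_{j\le k}\big(1-\chi(8\|x-x^j\|/e_j)\big).$$

For a number $\sigma\in[0,1]$ to be chosen, let

$$\begin{aligned}g_{k+1}&=g_k-\sigma\Delta_k(\theta(u))\Phi_k,\\ m_{k+1}(s)&=m_k(s)-\sigma\tau_ks\,\chi(8s/\bar e_k),\\ \ell_{k+1}&=\ell_k+\sigma\Delta_k.\end{aligned}$$

For each $j\le k$, this leaves $g$ unchanged within distance $e_j/8$ of $x^j$, and leaves $m(s)$ unchanged for $|s|\ge e_j/4$. So the earlier evaluations, the numbers $e_j$ and the point $x^{k+1}$ are preserved.

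*Admissibility.* Let $B_j$ be the closed ball with center $x^j$ and radius $e_j/4$. Outside these balls, $\Phi_k=1$. On $B_j$, (3.2) gives $|\Delta_k(\theta(u))|\le\epsilon_ke_j^2$. The first and second derivatives of $\Delta_k(\theta(u))$ are everywhere $O(\tau_k)$.

At a point of $\bigcup_jB_j$, take the ball containing it with the least $e_j$. The derivatives of $\Phi_k$ of order $i\le2$ are there at most $K(k+1)^2e_j^{-i}$. By the product rule,

$$\|g_{k+1}-g_k\|_{C^2}\le K(k+1)^2\epsilon_k.$$

Also $\|m_{k+1}-m_k\|_{C^2}\le K\epsilon_k$, and the coefficients of $\ell_k$ change by at most $5\epsilon_k$. These constants are absolute. Hence, for small $\epsilon_0$, all the triples satisfy (2.5) and they converge in $C^2$.

The conditions on $m$ in (2.6) are preserved by construction. By induction, $g_{k+1}=v-\ell_{k+1}(\theta(u))$ outside $\bigcup_{j\le k}B_j$, while $|g_{k+1}|\ge e_j/2$ on $B_j$ by (2.5). Each function $g_{k+1}(u,\cdot)$ has a zero, and this zero lies outside the balls. This proves the remaining condition in (2.6).

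*Choice of $\sigma$.* Let $x_k^\dagger$ be the least-norm solution for the $k$th triple. We choose $\sigma$ so that

$$e_{k+1}\ge\tfrac1{10}\tau_k\big(e_k+|\theta_{k+1}-\theta_k|\big),\qquad \|x^{k+1}-x^\dagger_{k+1}\|\ge\tfrac1{10}\tau_k.\tag{3.3}$$

If $x^{k+1}\in B_j$ for some $j\le k$, then $e_{k+1}\ge e_j/2$, and the first inequality holds for every $\sigma$. Otherwise $g_{k+1}(x^{k+1})$ is affine in $\sigma$ with slope $-\Delta_k(\theta_{k+1})$, and the first inequality excludes an interval of length at most $1/5$.

The least-norm point of the line $v=a+bu$ lies in $\Re^2_+$ and has $u$-coordinate $-b(1+a)/(1+b^2)$. Here $db/d\sigma=\tau_k$ and $|da/d\sigma|\le5\tau_k$, so this coordinate has derivative at most $-\tau_k/2$. The second inequality thus excludes a set of length at most $2/5$. A suitable $\sigma$ therefore exists, and it gives $e_{k+1}>0$.

Let $F\in\mathcal F$ be given by the limiting triple. The method generates $\{x^k\}$ on $F$. With $t_k:=\|x^k-x^\dagger\|$, we have

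$$0<e_k\le2\,\mathrm{dist}(x^k,X^*)\le2t_k.\tag{3.4}$$

Moreover, $\|x^\dagger-x^\dagger_{k+1}\|\le K\sum_{i>k}\tau_i\le K\epsilon_0e_{k+1}\le t_{k+1}$ for small $\epsilon_0$. By (3.3),

$$t_{k+1}\ge\tau_k/20.\tag{3.5}$$

*The rate.* Suppose that $t_k\to0$ Q-linearly. From now on, constants may depend on the sequence. For large $k$, the point $x^k$ has $u$-coordinate $\theta_k$ and lies within vertical distance $2e_k$ of $X^*$. Hence

$$\kappa t_k\le\|x^{k+1}-x^k\|\le2\big(e_k+e_{k+1}+|\theta_{k+1}-\theta_k|\big).$$

Together with (3.3) and $\tau_k\le1$, this gives $e_{k+1}\ge\kappa\tau_kt_k$. After decreasing $\kappa$, this holds for all $k$. We also have $t_k\le Kt_j$ for all $j\le k$. Using (3.5), we obtain, for $j\ge2$,

$$e_j\ge\kappa\tau_{j-1}\tau_{j-2},\qquad \frac{e_j^2}{t_j}\ge\kappa\tau_{j-1}^2\frac{t_{j-1}^2}{t_j}\ge\kappa\tau_{j-1}^2\tau_{j-2}.\tag{3.6}$$

In the minimum in (3.2), the term $j=k$ equals $e_k/2$. The terms $j=0,1$ are bounded away from zero. Each remaining denominator is at most $3(t_j+t_k)\le Kt_j$. Consequently, the nonnegative numbers $D_k:=\max_{j\le k}\log(1/\tau_j)$ satisfy

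$$D_k\le\max\{D_{k-1}+D_{k-2},\ 2D_{k-2}+D_{k-3}\}+K_1k,\qquad k\ge3,$$

for some $K_1$. The numbers $D_k+K_1(k+3)$ satisfy the same inequality without its last term. Since

$$\varphi^2=\varphi+1\qquad\text{and}\qquad\varphi^3=2\varphi+1,$$

induction gives $D_k\le K\varphi^k$. Now (3.1) follows from (3.4) and (3.6).

Finally, Q-order $q>\varphi$ would imply both Q-linear convergence and $t_k\le\exp(-\kappa q^k)$ for large $k$, contrary to (3.1). □

### 3.2 The algorithm

Given a mapping $G$, an integer $r$ and a point $y$, let $J$ be obtained from a singular value decomposition of $G'(y)$ by retaining the $r$ largest singular values. With $J^+$ denoting the pseudoinverse, put

$$\Pi:=\mathrm{Id}-J^+J,\qquad \hat y:=y-J^+G(y)-\Pi y.\tag{3.7}$$

**Lemma 3.1** *Let Assumption 2.1 hold, and let Assumption 2.2 hold at $x^\dagger$. Take $G=G_{x^\dagger}$, $r=\mathrm{rank}\,G'(x^\dagger)$ and $A=x^\dagger+V$. Let $y_A$ be the projection of $y$ onto $A$, and put $e=\|y-y_A\|$ and $t=\|y-x^\dagger\|$. There is $K_0\ge1$ such that, for all $y$ near $x^\dagger$ and all $d$ in the range of $\Pi$,*

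$$\|y-J^+G(y)-y_A\|\le K_0e^2,\tag{3.8}$$

$$\|\hat y-x^\dagger\|\le K_0e,\qquad \mathrm{dist}(\hat y+d,A)\le K_0e(t+\|d\|).\tag{3.9}$$

**Proof:** Put $\bar J=G'(y_A)$. By Lemma 2.2 (iii), $\bar J$ vanishes on $V$. By continuity, it has rank $r$ and a bounded pseudoinverse. Since $\|G'(y)-\bar J\|=O(e)$ and $J$ is a best approximation of rank $r$, we have $\|J-\bar J\|=O(e)$.

For matrices of equal rank, $\|J^+-\bar J^+\|\le2\|J^+\|\,\|\bar J^+\|\,\|J-\bar J\|$ [16]. Hence $J^+-\bar J^+=O(e)$ and $\Pi-\Pi_V=O(e)$, where $\Pi_V$ is the projection onto $V$. As $G(y)=\bar J(y-y_A)+O(e^2)$ and $y-y_A\perp V$, we get (3.8).

Since $x^\dagger\perp V$, we have $y_A-\Pi_Vy=x^\dagger$. This gives the first inequality of (3.9), and also $\|\Pi y\|=O(t)$. The vector $d-\Pi y$ lies in the range of $\Pi$, so its distance from $V$ is $O(e\|d-\Pi y\|)$. The second inequality now follows from (3.8). □

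An iterate that happens to be unusually close to $x^\dagger$ could spoil the Q-order at the next step. The algorithm therefore places each iterate at a prescribed distance from its current estimate of $x^\dagger$.

**Algorithm LN**

**Step 0:** Choose an infinite set $\mathcal L$ of positive integers. Set $k:=1$.

**Step 1:** Put $c:=2^{-k}$ and $\rho:=c^{1/4}$. By Lemma 2.1, find $y^0$ with $\|H_{F^{c,0}}(y^0)\|\le c^2$. Form $G$ as in (1.1) from
$$I:=\{i\mid y_i^0\le\rho\},\qquad I':=\{i\mid F_i(y^0)\le\rho\}.$$
Let $r$ be the number of singular values of $G'(y^0)$ exceeding $\rho$. Define $\delta_l:=\rho^{\varphi^l}/k$ for all $l\ge0$, and set $l:=0$.

**Step 2:** Evaluate at $y^l$, and compute $\Pi_l$ and $\hat y^l$ by (3.7).

**Step 3:** If $l\ge1$, test whether
$$\|\hat y^l-\hat y^{l-1}\|\le\delta_l/4.\tag{3.10}$$
If $l\in\mathcal L$, compute the solution $z^l$ of the linear complementarity problem for $F_{y^l}(x)+\sqrt{\delta_l}\,x$, and test whether
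$$\|z^l-y^l\|\le\delta_l^{1/5}.\tag{3.11}$$
If a test fails, set $k:=k+1$ and return to Step 1.

**Step 4:** Choose a unit vector $d^l$ in the range of $\Pi_l$, or any unit vector if $\Pi_l=0$. Set $y^{l+1}:=\hat y^l+\delta_{l+1}d^l$ and $l:=l+1$, and return to Step 2. □

The test (3.10) enforces the rate, and (3.11) rejects a wrong limit. Neither requires an additional evaluation.

### 3.3 Convergence theorem

**Theorem 3.2** *Let Assumption 2.1 hold, and let Assumption 2.2 hold at $x^\dagger$. Then Algorithm LN executes Step 1 only finitely often. After the last execution, it evaluates only at the points $y^l$, and these converge to $x^\dagger$ with*

$$\|y^{l+1}-x^\dagger\|=O\big(\|y^l-x^\dagger\|^{\varphi}\big).$$

**Proof:** We use the relations

$$\delta_{l+1}=k^{\varphi-1}\delta_l^\varphi,\qquad \delta_{l+2}=k\delta_{l+1}\delta_l,\qquad \delta_l^2\le\delta_{l+1}/k.\tag{3.12}$$

First, suppose that no test fails for some $k$. We do not assume that $G$ or $r$ is correct. By (3.10), $\hat y^l$ converges to a point $\bar y$, and $\|\hat y^{l-1}-\bar y\|\le\delta_l/2$ for large $l$. Thus

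$$\delta_l/2\le\|y^l-\bar y\|\le3\delta_l/2,$$

and $y^l\to\bar y$ with Q-order $\varphi$.

By (3.11), $z^l\to\bar y$ along $\mathcal L$. Let $\bar z^l$ solve the complementarity problem for $F_{\bar y}(x)+\sqrt{\delta_l}\,x$. By (2.3),

$$\|\bar z^l-z^l\|\le\delta_l^{-1/2}\|F_{\bar y}(z^l)-F_{y^l}(z^l)\|=O(\sqrt{\delta_l}).$$

Hence $\bar z^l\to\bar y$ along $\mathcal L$. Passing to the limit shows that $\bar y$ solves $\mathrm{NCP}(F_{\bar y})$, that is, $\bar y\in X^*$. By Lemma 2.2 (i), $x^\dagger$ also solves $\mathrm{NCP}(F_{\bar y})$. Applying (2.4) to $F_{\bar y}$ gives $\|\bar z^l\|\le\|x^\dagger\|$, and therefore $\bar y=x^\dagger$.

It remains to show that no test fails when $k$ is large. By (2.2) and (2.4), $\|y^0-x^\dagger\|=O(\rho^2)$ as $k\to\infty$. So $G=G_{x^\dagger}$ and $r=\mathrm{rank}\,G'(x^\dagger)$ for large $k$. Put $t_l=\|y^l-x^\dagger\|$ and $e_l=\mathrm{dist}(y^l,A)$. We claim that

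$$t_l\le2\delta_l,\qquad \|\hat y^l-x^\dagger\|\le\delta_{l+1}/8\qquad\forall l.\tag{3.13}$$

The first inequality holds for $l=0$ because $\rho^2=o(\delta_1)$. The second inequality for $l$ implies the first for $l+1$.

If $V=\{0\}$, then $\Pi_l=0$, and (3.8) gives $\|\hat y^l-x^\dagger\|\le4K_0\delta_l^2\le\delta_{l+1}/8$ for $k\ge32K_0$. If $V\ne\{0\}$, we include $K_0e_l\le\delta_{l+1}/8$ in the induction. It holds for $l=0$, and it implies the second inequality of (3.13). For $k\ge3K_0$, (3.9) and (3.12) give

$$K_0e_{l+1}\le3K_0^2e_l\delta_l\le3K_0\delta_{l+1}\delta_l/8\le\delta_{l+2}/8.$$

This proves (3.13), and hence (3.10).

Finally, let $\tilde z^l$ solve the complementarity problem for $F_{x^\dagger}(x)+\sqrt{\delta_l}\,x$. Lemma 2.2 (ii) and (2.4) give $\|\tilde z^l-x^\dagger\|\le K\delta_l^{1/4}$. From (2.3) and (3.13), $\|z^l-\tilde z^l\|\le K\delta_l^{1/2}$. These constants are independent of $k$ and $l$, so (3.11) holds for all $l\in\mathcal L$ when $k$ is large. □

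We add three remarks on Theorems 3.1 and 3.2.

* An iteration of the final loop costs one evaluation and one singular value decomposition. A linear complementarity problem is solved only for $l\in\mathcal L$, and $\mathcal L$ may be arbitrarily sparse.
* Theorem 3.1 concerns the points at which $F$ is evaluated. Near $x^\dagger$, with the correct $G$ and $r$, one may iterate $y\mapsto y-J^+G(y)$ and merely report $\hat y$. By Lemma 3.1, the reported points converge R-quadratically to $x^\dagger$, while the evaluation points generally converge to another solution.
* The Q-linear hypothesis excludes iterations that stall. If $s-1$ steps $y\mapsto y-J^+G(y)$ alternate with one step $y\mapsto\hat y$, Lemma 3.1 gives a local R-order of at least $2^{1-1/s}$. The distance to $x^\dagger$ may then stay almost constant during most steps.

## 4 Convergence to the limit of the PPA

Given $w^0$ and positive parameters $c_k\to0$, let

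$$w^{k+1}=p_{c_k}(w^k),\qquad x^*=\lim_kw^k.$$

Under Assumption 2.1, the limit exists and belongs to $X^*$ [15].

In this section we allow a wider class of methods. An *estimation method* knows $w^0$ and $\{c_k\}$, chooses its evaluation points adaptively, and reports an arbitrary point $\tilde x^T$ after $T$ evaluations. Its rules are measurable and may use random choices independent of $F$.

### 4.1 Lower bound

In the following construction, $x^*$ depends on every proximal point, and each of these has to be located separately.

**Theorem 4.1** *There are a point $w^0$ and a probability distribution on $\mathcal F$ such that, for every positive sequence $c_k\to0$ and every estimation method, the following statements hold with probability one.*

(a) *There is no $q>1$ such that $\|\tilde x^T-x^*\|\le\exp(-q^T)$ for all large $T$.*

(b) *If $c_k=\alpha^k$ with $0<\alpha<1$, then $\|\tilde x^T-x^*\|\ge\alpha^{300T^2}$ for all large $T$.*

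**Proof:** Put $\rho_i=2^{-5^i}$, so that $\rho_{i+1}=\rho_i^5$. For $i\ge1$ and $z\in\{3\rho_i,4\rho_i,\dots\}$, let $\xi_{i,z}$ be independent and uniform on $[0,1]$. We call $i$ the level of $\xi_{i,z}$. Define

$$h(v)=\eta_0\sum_{i,z}\rho_i^3\,\xi_{i,z}\,\chi\Big(\frac{v-z}{\rho_i}\Big).$$

At most four terms of each level are nonzero at any point. For a small absolute constant $\eta_0\le1/10$, we thus have $h\in C^2$, $|h'|,|h''|\le\eta$ and $h(0)=h'(0)=0$. The triple $g=v+h(v)$, $m=0$, $\ell=0$ is admissible. We take $w^0=(u_0,v_0)=(1/2,1/2)$.

*The proximal points.* Write $w^k=(u_k,v_k)$ and $d_k=v_k-v_{k+1}$. Then

$$g(v_{k+1})=c_kd_k,\qquad u_{k+1}=\frac{u_k}{1+c_kd_k^2/100}.\tag{4.1}$$

Indeed, these equations define a zero of $F^{c_k,w^k}$ with $0<v_{k+1}<v_k$ and $0<u_{k+1}<u_k$, and this zero lies in $\Re^2_+$. Therefore $x^*=(u_\infty,0)$, where

$$u_\infty=\tfrac12\exp(-\Sigma),\qquad \Sigma=\sum_k\log(1+c_kd_k^2/100).$$

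Since $c_kd_k\le1$ and $\sum d_k=1/2$, we have $\Sigma\le1/200$.

Put $\bar v_k=\frac12\prod_{i<k}c_i/(1+c_i)$. By (4.1),

$$\frac{v_k}{\bar v_k}=\prod_{i<k}\Big(1+\frac{h(v_{i+1})}{(1+c_i)v_{i+1}}\Big)^{-1}.$$

The fraction in the $i$th factor has absolute value at most $\eta v_{i+1}/(2c_i)\le\eta d_i$. Thus, for all values of the random variables,

$$|v_k/\bar v_k-1|\le\eta.\tag{4.2}$$

Consider indices $j$ so large that $c_k\le1/20$ for all $k\ge j-1$. The intervals $U_j=[\bar v_j/2,2\bar v_j]$ are disjoint, and $v_k\notin U_j$ for $k\ne j$. Let $n_j(T)$ count those of the first $T$ evaluation points whose $v$-coordinate is in $U_j$. We will prove that, for all integers $T\geq1$ and $\nu\ge0$,

$$\Pr\Big\{n_j(T)\le\nu,\ \ \|\tilde x^T-x^*\|\le(\bar v_j/100)^{5^{\nu+3}}\Big\}\le K\bar v_j^2,\tag{4.3}$$

where $K$ is absolute.

*An estimate of $x^*$ gives an estimate of $v_j$.* Let $i_0$ be the least $i$ with $\rho_i\le\bar v_j/100$; note that $i_0\ge2$. Call $\xi_{i,z}$ *local* if $i\ge i_0$ and $|z-\bar v_j|\le\bar v_j/4$. The corresponding terms of $h$ are supported in the interior of $U_j$. Condition on all other variables and on the random choices of the method. This fixes $g$ outside $U_j$, and hence fixes $v_0,\dots,v_{j-1}$.

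Regard $v_j$ as a variable in $W=[0.99\bar v_j,1.01\bar v_j]$, and define its successors by (4.1). They satisfy $v_{k+1}\le v_k/19$, so they lie below $U_j$. Thus $\Sigma$ and $u_\infty$ are known functions of $v_j$.

The term $k=j-1$ of $\Sigma$ has derivative at most $-0.98\bar v_j/50$, because $c_{j-1}(v_{j-1}-v_j)\ge0.99\bar v_j$. For $k\ge j$, we have $0\le\partial d_k/\partial v_j\le1$. The derivatives of the later terms therefore sum to at most

$$\frac1{50}\sum_{k\ge j}g(v_{k+1})\le\frac{0.06\,\bar v_j}{50}.$$

It follows that $\partial u_\infty/\partial v_j\ge\bar v_j/200$ on $W$. Choose $\tilde v\in W$ so that $u_\infty(\tilde v)$ is nearest to the $u$-coordinate of $\tilde x^T$. Then

$$|\tilde v-v_j|\le400\,\|\tilde x^T-x^*\|/\bar v_j.\tag{4.4}$$

*Locating $v_j$.* For $i\ge i_0-1$, let $v^{(i)}$ be the value of $v_j$ obtained by setting the local variables of levels above $i$ equal to zero. Put $v^{(\infty)}=v_j$. These numbers satisfy (4.2), and

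$$|v^{(i')}-v^{(i)}|\le\rho_{i+1}^3\qquad(i<i'\le\infty).\tag{4.5}$$

List, in order, the $v$-coordinates of the $n_j(T)$ evaluation points in $U_j$, and continue the list by repeating $\tilde v$. Denote it by $s_{i_0},s_{i_0+1},\dots$. Each entry is determined by the values of $g$ and $g'$ at the preceding entries. Let $E_i$ be the event $|s_i-v^{(i)}|>4\rho_{i+1}$. We bound the probability that $E_i$ is the first of these events to fail.

Condition on the variables of levels below $i$. This fixes $v^{(i-1)}$ and a nearest grid point $z$ of level $i$. The variable $\xi=\xi_{i,z}$ is local. Condition further on all variables except $\xi$. If $E_{i_0},\dots,E_{i-1}$ hold for some value of $\xi$, then by (4.5),

$$|s_l-z|>4\rho_{l+1}-\rho_{l+1}^3-\rho_i/2>2\rho_i\qquad(i_0\le l<i).$$

These entries avoid the support of the term containing $\xi$. By induction along the list, $s_{i_0},\dots,s_i$ are then the same for every value of $\xi$.

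On the other hand, $|v^{(i)}-z|<\rho_i$, so the cutoff in that term equals one near $v^{(i)}$. Differentiating (4.1) gives $|\partial v^{(i)}/\partial\xi|\ge\eta_0\rho_i^3/2$. The probability in question is therefore at most

$$\frac{16\rho_{i+1}}{\eta_0\rho_i^3}=\frac{16\rho_i^2}{\eta_0}.$$

Summing over $i\ge i_0$, all the events $E_i$ hold except with probability $K\bar v_j^2$. If they hold and $n_j(T)\le\nu$, then $\tilde v=s_{i_0+\nu}$, and

$$|\tilde v-v_j|>3\rho_{i_0+\nu+1}>3(\bar v_j/100)^{5^{\nu+2}}.$$

Together with (4.4), this proves (4.3).

*Conclusion.* For (a), fix $q>1$ and take a large integer $M$ with $5^{1/M}<q$. For every $T$, some $j\in[M,2M)$ has $n_j(T)\le\lfloor T/M\rfloor$. By (4.3),

$$\limsup_{T\to\infty}\Pr\{\|\tilde x^T-x^*\|\le\exp(-q^T)\}\le K\sum_{j\ge M}\bar v_j^2.$$

The right side tends to zero as $M\to\infty$. Hence, with probability one, the inequality $\|\tilde x^T-x^*\|\le\exp(-q^T)$ fails infinitely often. Applying this to all rational $q>1$ proves (a).

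For (b), some $j\in[T,2T]$ has $n_j(T)=0$ when $T$ is large. Since $\sum_T\sum_{j\ge T}\bar v_j^2<\infty$, (4.3) and the Borel-Cantelli lemma give

$$\|\tilde x^T-x^*\|>(\bar v_{2T}/100)^{125}$$

for all large $T$, almost surely. Finally, $\bar v_{2T}=\alpha^{(2+o(1))T^2}$. □

### 4.2 A matching upper bound

**Theorem 4.2** *Let $c_k=\alpha^k$ with $0<\alpha<1$. There are an absolute constant $\kappa_0>0$ and a deterministic estimation method such that, for every $F$ satisfying Assumption 2.1 and every $w^0$,*

$$\|\tilde x^T-x^*\|\le\alpha^{\kappa_0T^2}\qquad\text{for all large }T.$$

**Proof:** By (2.1) and the error bound, $\mathrm{dist}(w^{j+1},X^*)\le K\alpha^j\mathrm{dist}(w^j,X^*)$ for large $j$. The distance from $w^j$ to each solution is nonincreasing. Hence

$$\|w^j-x^*\|\le2\,\mathrm{dist}(w^j,X^*)\le K\alpha^{j^2/3}.$$

The method works in rounds $R=2,4,8,\dots$. Each round starts from $y^0=w^0$. For $j=0,\dots,R-1$, it applies Lemma 2.1 with $(c,y)=(c_j,y^j)$ until the residual is at most $\alpha^{2R^2}$, and calls the result $y^{j+1}$. By (2.2) and nonexpansiveness, $\|y^j-w^j\|\le KR\alpha^{R^2}$. Thus

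$$\|y^j-x^*\|\le K\alpha^{j^2/3}\qquad(j\le R),\tag{4.6}$$

with $K$ independent of $R$.

The initial residual of subproblem $j$ is $r_0=\|H_F(y^j)\|\le K\alpha^{j^2/3}$. So there is $j_0\ge1$, independent of $R$, such that $r_0\le c_j$ and $Kc_j^{-3}r_0\le\alpha^{j^2/4}$ for $j\ge j_0$, where $K$ is now the constant of Lemma 2.1. For these $j$, we get $r_i\le\alpha^{2^ij^2/4}$, and at most $4+2\log_2(R/j)$ iterations are needed.

Each of the first $j_0$ subproblems reaches the region of quadratic convergence in a number of iterations bounded independently of $R$. It then needs $O(\log R)$ more. Since $\sum_{j=1}^R\log(R/j)\le R$, all rounds up to $R$ together use at most $K_2R$ evaluations for large $R$, where $K_2$ is absolute.

The method reports $y^R$ from the last completed round. For large $T$, this round has $R\ge T/(2K_2)$, and (4.6) gives the result. □

## 5 Concluding Remarks

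The quadratic rate in [3] depends on the freedom to converge to any solution. Under the same kind of error bounds, the best Q-order for the iterates of a deterministic method converging to the least-norm solution is the golden ratio. For the limit of the exact PPA with $c_k\to0$, no R-order above one can be guaranteed.

The following questions remain open.

(i) The mapping in Theorem 3.1 is adapted to a deterministic method. We do not know whether randomized iterates can have a Q-order above $\varphi$.

(ii) The mappings in $\mathcal F$ are twice continuously differentiable and need not be gradients. We have not determined the optimal rates for $C^\infty$ mappings or for gradients of convex functions.
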